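# Polarization of the Rényi Information Dimension for Singular Sources with Stationary Digits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rényi information dimension (RID) of a discrete-continuous mixture is known to polarize under the Hadamard transform. This paper asks what happens to singular sources, such as the Cantor distribution. It is shown that the RID polarizes to 0 and 1 for every source $X=\sum_k\lambda^k\xi_k$, $0<\lambda<1$, whose digits form a stationary finite-valued process. No separation or mixing condition is required. The pattern is in general not the BEC pattern, but the BEC speed $2^{-N^\beta}$, $\beta<1/2$, is attained. Some hypothesis is needed, since every law on $[0,1]$ is the limit law of the RID process of some exact dimensional source. For sources with stationary digits, the results give partial Hadamard matrices of optimal rate for information preserving analog to analog (A2A) compression. They also give the exact two terminal rate region, whose dominant face is tilted when the terminals have different ratios $\lambda$.**

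***Index Terms*—Rényi information dimension, Polarization, Singular distributions, Self-similar measures, Analog compression, Distributed analog compression.**

## I. Introduction

### A. Analog compression of singular sources

In A2A compression, $N$ independent samples of a real source are represented by $m<N$ linear measurements. Wu and Verdú [3] identified the RID as the limit of $m/N$ for discrete-continuous mixtures. They also treated separated self-similar sources, with generic matrices. Random spatially coupled matrices reach the upper RID of general sources under a mean square criterion [4].

Deterministic matrices come from polarization [5]. Haghighatshoar and Abbe [1], [2] proved that the conditional RIDs of the Hadamard coefficients of a mixture source evolve like the erasure probabilities of a binary erasure channel (BEC). They also found an analogue of the Slepian-Wolf region. Yuan et al. [6] showed that the MAP error polarizes as well, again for nonsingular sources. On the circle, polarization has been studied for sources with a density [7].

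The RID of a mixture is the probability of its continuous part, and the analysis in [1] reduces to computing ranks of random submatrices. For a singular source the RID is a fractal dimension, and no erasure pattern lies behind it. It is natural to ask whether the Hadamard transform still polarizes it.

This paper shows that it does when the digits of the source are stationary. This covers the Cantor distribution, all Bernoulli convolutions, and all laws invariant under multiplication by an integer $\ge2$ modulo 1. The conclusion extends to self-similar sources with commensurable logarithmic contraction ratios. For all other self-similar sources, any $m$ Hadamard rows have joint RID $\min\{m,Nd(X)\}$. For general sources, the RID process can converge to an arbitrary law. With two terminals, the sum rate bound of [1] is replaced by a weighted one, and can be violated by sources with uniform marginals. Efficient row selection and decoding are not addressed.

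Several tools come from fractal geometry. Theorem 1 is a conditional form of the projection entropy formula of Feng and Hu [8], and its chain rule is a form of Furstenberg's dimension conservation [9]. Growth of entropy under convolution was studied in [10]–[12], and Lemma 1 follows the scheme of Hochman [11]. Polarization needs such estimates under exact conditioning, uniformly over the whole tree of transforms. The speed needs, in addition, contraction estimates near both 0 and 1. These are the main technical contributions.

### B. Notations and preliminaries

Logarithms are in base 2, and $[x]_q=\lfloor qx\rfloor/q$ componentwise. For a bounded random vector $U$ and a random element $V$, we set, as in [1],
$$d(U|V)=\lim_{q\to\infty}\frac{H([U]_q|V)}{\log q}$$
when the limit exists. A law $\mu$ is *exact dimensional* if $\log\mu([x-r,x+r])/\log r$ tends to a constant as $r\to0$, for $\mu$-almost every $x$. For compactly supported $\mu$, this constant is its RID.

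Let $N=2^n$. The Hadamard matrix $H_N$ has entries $(-1)^{b\cdot x}$, with $b,x\in\{0,1\}^n$ in lexicographic order. In a row label $b$ we also write $+$ for 0 and $-$ for 1. For a pair $W=(U|V)$ with $U$ scalar, and an independent copy $(U',V')$, let
$$W^+=(U+U'\,|\,V,V'),\qquad W^-=(U-U'\,|\,U+U',V,V').$$
Let $Z_1^N=H_NU_1^N$. If row $i$ has label $b$, then $W^b$ is $(Z_i|Z_1^{i-1},V_1^N)$, up to an invertible change of the conditioning. Put $I_n(i)=d(W^b)$. The *RID process* is $I_n=d(W^{B_1\dots B_n})$, where the $B_j$ are i.i.d. uniform signs.

The letter $G$, with or without indices, denotes independent standard Gaussian noise. For bounded $U\in\mathbb R^m$, let
$$F_{U|V}(t)=I(U;U+2^{-t}G\,|\,V),\qquad \phi_{U|V}(t)=4^t\,\mathbb E\big\|U-\mathbb E[U\,|\,V,U+2^{-t}G]\big\|^2 .$$
We use three standard facts.

**(G1)** $F_{U|V}(\log q)=H([U]_q|V)+O_m(1)$. Indeed, $I(U;U+G/q\,|\,V,[U]_q)$ and $H([U]_q\,|\,U+G/q)$ are both $O_m(1)$.

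**(G2)** $F'_{U|V}=\phi_{U|V}\in[0,m]$, by the I-MMSE identity [13]. Thus the RID is the long-run average of $\phi$. Extra side information can only decrease $\phi$, and hence the increments of $F$.

**(G3)** Let $U$ be scalar. Draw $\hat U$ from the posterior of $U$ given $(V,U+2^{-t}G)$, conditionally independently of $U$. The *posterior error* $\zeta=2^t(U-\hat U)$ is a difference of two, possibly dependent, standard Gaussians. It satisfies $\mathbb E\zeta=0$, $\mathbb E\zeta^2=2\phi_{U|V}(t)$ and $\mathbb E\zeta^4\le48$.

## II. Rényi information dimension

We first introduce a class that plays the role of the space $\mathcal L$ of linear images of independent nonsingular variables in [1].

**Definition 1.** A random vector belongs to $\mathcal S$ if it is given as
$$U=\sum_{k\ge0}\Lambda^k u(\omega_k),$$
where $(\omega_k)_{k\in\mathbb Z}$ is a stationary process on a finite alphabet, $u$ is a vector-valued function, and $\Lambda$ is diagonal with entries in $(0,1)$. The $u(\omega_k)$ are the *digits*. If $\Lambda=\lambda I$, we say that $U$ has *exponent* $a=\log(1/\lambda)$.

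Independent copies belong jointly to $\mathcal S$, over the product process. Linear images of a vector of exponent $a$ have exponent $a$.

**Remark 1.** The digits need not be recoverable from $U$, and $\omega$ need not be ergodic. For example, take binary digits that are all zero with probability $1-\delta$, and fair coin flips otherwise. This gives the usual sparse source with a uniform continuous part.

**Definition 2.** For $(U,V)\in\mathcal S$, the *conditional projection entropy* is
$$\mathcal H(U|V)=I(\omega_0;U|V)-I(\omega_{-1};U|V).$$

**Theorem 1.** *Let $(U,V)\in\mathcal S$, let $\Lambda$ be the matrix of $U$, and let $K(k)=I(U;U+\Lambda^kG\,|\,V)$ for real $k$.*

1) *$K(k+1)-K(k)\to\mathcal H(U|V)$ as $k\to\infty$.*
2) *$\mathcal H$ is nonnegative and obeys the chain rule. Further conditioning in $\mathcal S$ cannot increase it, and conditioning independent of $(U,V)$ leaves it unchanged.*
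3) *If $U\in\mathbb R^m$ has exponent $a$, then $d(U|V)$ exists and equals $\mathcal H(U|V)/a\le m$.*

**Remark 2.** Let $U$ be scalar with exponent $a$, and let $\delta=d(U|V)$. Part 1 says that the average of $\phi=\phi_{U|V}$ over every remote window of length $a$ is close to $\delta$. Covering $[t,t+L]$ by such windows gives, for each fixed $L>0$,
$$\limsup_{t\to\infty}\int_t^{t+L}\phi\le(L+a)\delta,\qquad \limsup_{t\to\infty}\int_t^{t+L}(1-\phi)\le(L+a)(1-\delta).\tag{1}$$
The same $a$ serves for all the pairs $W^b$. This uniformity drives the polarization.

## III. Main results

Subsection III-A describes the behavior of the RID process. Subsections III-B and III-C apply it to compression with one and two terminals.

### A. Polarization of the Rényi information dimension

**Theorem 2** (RID polarization)**.** *Let $(X,V)\in\mathcal S$ with $X$ scalar, and let $I_n$ be the RID process of $(X|V)$.*

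1) *$I_n$ is a martingale. It converges almost surely to $I_\infty\in\{0,1\}$, and $\mathbb P(I_\infty=1)=d(X|V)$.*
2) *For $0<\beta<1/2$, almost surely $|I_n-I_\infty|\le2^{-N^\beta}$ for all large $n$.*
3) *Suppose that $V$ is absent and the digits are i.i.d. and nonconstant. For $\beta>1/2$, almost surely $I_n>2^{-N^\beta}$ for all large $n$.*

**Remark 3.** The Cantor distribution has $\delta=d(X)=1/\log3$. The ternary digits of $(X+X')/2$ are i.i.d. with law $(\frac14,\frac12,\frac14)$. Hence $I_1(1)=1.5/\log3\approx0.946$, whereas $2\delta-\delta^2\approx0.864$. The RID therefore no longer determines the pattern.

A source is *self-similar* if $X$ has the law of $r_JX+c_J$. Here $J$ is independent of $X$ and takes finitely many values, each with positive probability, and $0<|r_j|<1$. The source is *lattice* if all the $|r_j|$ are integer powers of one number. Overlaps are allowed.

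**Theorem 3** (Self-similar sources)**.** *Let $X$ be self-similar.*

1) *In the lattice case, there is a scalar $\tilde X\in\mathcal S$ with $d(AX_1^N|A'X_1^N)=d(A\tilde X_1^N|A'\tilde X_1^N)$ for all $N$ and all real matrices $A,A'$. Hence parts 1 and 2 of Theorem 2 hold for $X$.*
2) *In the nonlattice case, every matrix $\Phi$ made of $m$ distinct rows of $H_N$ satisfies*
$$d(\Phi X_1^N)=\min\{m,Nd(X)\}.$$
*If $m\ge Nd(X)$, then $d(X_1^N|\Phi X_1^N)=0$.*

**Remark 4.** In the nonlattice case, the increments $d(Z_1^i)-d(Z_1^{i-1})$ are exactly 0 or 1, with at most one exception. Also $I_n(i)=0$ for $i>\lceil Nd(X)\rceil$. We do not prove the chain rule in this case, so we do not claim that $I_n(i)$ equals the increment for smaller $i$.

**Theorem 4** (Arbitrary limits)**.** *For every probability law $\pi$ on $[0,1]$, there is an exact dimensional source on $[0,1]$ whose RID process is well defined and converges almost surely to a limit of law $\pi$. If $\pi$ is the point mass at $\delta$, the source can be chosen so that*
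$$d(AX_1^N|A'X_1^N)=\delta\,(\operatorname{rank}[A;A']-\operatorname{rank}A')$$
*for all integer matrices $A,A'$.*

For $0<\delta<1$, the last source is not polarized by any invertible integer matrix.

### B. Single terminal A2A compression

We use the restricted iso-entropy property (REP) of [1]. A family $\{\Phi_N\}$ of $m_N\times N$ matrices, indexed by an infinite set of lengths, is *$\epsilon$-REP* if each member satisfies
$$\limsup_{q\to\infty}\frac{H([X_1^N]_q\,|\,\Phi_NX_1^N)}{H([X_1^N]_q)}\le\epsilon.\tag{2}$$
Its rate is $\rho=\limsup m_N/N$.

**Theorem 5** (Converse result)**.** *Let $X\in\mathcal S$ be scalar with $d(X)>0$. Every $\epsilon$-REP family of real matrices has $\rho\ge(1-\epsilon)d(X)$.*

**Theorem 6** (Achievability result)**.** *Let $(X,V)\in\mathcal S$, with $X$ scalar of exponent $a$, and let $0<\beta<1/2$. Let $\Phi_N$ consist of the rows of $H_N$ with $I_n(i)>2^{-N^\beta}/N$. Then*
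$$m_N/N\to d(X|V),\qquad d(X_1^N\,|\,\Phi_NX_1^N,V_1^N)\le2^{-N^\beta}.$$
*Suppose further that $V$ is absent, that the $\omega_k$ are i.i.d., and that $X$ determines $(\omega_k)_{k\ge0}$. Then, for every $k$, the first $k$ digits of all $N$ samples can be recovered from $\Phi_NX_1^N$ with block error probability at most $ka2^{-N^\beta}$.*

**Remark 5.** Without side information and with $d(X)>0$, this family is $\epsilon$-REP from some length on, for every $\epsilon>0$. For the Cantor source, $(1/\log3+o(1))N$ Hadamard measurements determine $\lfloor2^{N^{0.49}}\rfloor$ digits of every sample with probability tending to 1.

### C. Multi terminal A2A compression

Let $(X,Y)\in\mathcal S$, where $X$ and $Y$ are scalar with exponents $a_x$ and $a_y$. Let $a_-$ and $a_+$ be the smaller and the larger exponent. By Theorem 1,
$$\mathcal H(X,Y)=a_xd(X)+a_yd(Y|X)=a_yd(Y)+a_xd(X|Y).$$
Throughout this subsection we assume that this number is positive. The $\epsilon$-REP of a family $\{\Phi_N^x,\Phi_N^y\}$ is defined by (2), with signal $(X_1^N,Y_1^N)$ and measurements $(\Phi_N^xX_1^N,\Phi_N^yY_1^N)$.

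**Theorem 7** (Converse result)**.** *Let $\epsilon'=\epsilon\,\mathcal H(X,Y)\,a_+/a_-$. The rates of every $\epsilon$-REP family of real matrices satisfy*
$$\rho_x\ge d(X|Y)-\frac{\epsilon'}{a_x},\qquad\rho_y\ge d(Y|X)-\frac{\epsilon'}{a_y},\qquad a_x\rho_x+a_y\rho_y\ge\mathcal H(X,Y)-\epsilon'.$$

**Theorem 8** (Achievability result)**.** *Suppose that*
$$\rho_x\ge d(X|Y),\qquad\rho_y\ge d(Y|X),\qquad a_x\rho_x+a_y\rho_y\ge\mathcal H(X,Y).\tag{3}$$
*For every $\epsilon>0$, there is an $\epsilon$-REP family of partial Hadamard matrices with rates at most $(\rho_x,\rho_y)$.*

**Remark 6.** For $a_x=a_y$, region (3) has the form found in [1]. For an example with different exponents, let the $\omega_k$ be i.i.d. uniform on $\{0,1,2,3\}$, and set
$$X=\sum_{k\ge0}(\omega_k\bmod2)\,2^{-k-1},\qquad Y=\sum_{k\ge0}\omega_k4^{-k-1}.$$
Both marginals are uniform on $[0,1]$. At precision $4^{-k}$ the pair carries $3k$ bits, so $d(X,Y)=3/2$. The region is $\rho_x\ge0$, $\rho_y\ge\frac12$, $\rho_x+2\rho_y\ge2$. Except at one endpoint, its dominant face lies strictly below the line $\rho_x+\rho_y=d(X,Y)$.

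## IV. Proof techniques

This section proves the results on $\mathcal S$. Theorems 3 and 4 are proved in Appendices A and B.

### A. Rényi information dimension

**Proof of Theorem 1:** Let $\tilde U_k=U+\Lambda^kG$. Since the noise is independent of $\omega$, for every $j$,
$$K(k)=I(\omega_j;\tilde U_k|V)+I(U;\tilde U_k|V,\omega_j).\tag{4}$$
Let $(U^*,V^*)$ be the same series as $(U,V)$, formed from $\omega_1,\omega_2,\dots$. Then $U=u(\omega_0)+\Lambda U^*$. Given $\omega_0$, the vectors $V$ and $V^*$ determine each other. By stationarity, $(\omega_0,U^*,V^*)$ has the law of $(\omega_{-1},U,V)$. Hence
$$I(U;\tilde U_{k+1}|V,\omega_0)=I(U^*;U^*+\Lambda^kG\,|\,V^*,\omega_0)=I(U;\tilde U_k|V,\omega_{-1}).$$
Using (4) twice gives
$$K(k+1)-K(k)=I(\omega_0;\tilde U_{k+1}|V)-I(\omega_{-1};\tilde U_k|V).$$
By data processing and weak lower semicontinuity of mutual information, $I(\omega_j;\tilde U_k,V)\to I(\omega_j;U,V)$. Subtracting the finite number $I(\omega_j;V)$ proves part 1.

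The chain rule follows from Definition 2. The other claims in part 2 hold for each $K(k)$, and $K(k)/k\to\mathcal H(U|V)$. For part 3, use $K(k)=F_{U|V}(ka)$ with (G1) and (G2). ∎

### B. Polarization of the RID

In this subsection $W=(U|V)$ is a pair in $\mathcal S$, $U$ is scalar of exponent $a$, and $\delta=d(W)$. Theorem 1 gives
$$d(W^+)+d(W^-)=2\delta,\qquad0\le d(W^-)\le\delta\le d(W^+)\le1.\tag{5}$$
We write $S_k=U_1+\dots+U_k$ for independent copies $(U_j,V_j)$.

**Lemma 1.** *For $\epsilon>0$ there is $c(\epsilon,a)>0$ such that $d(W^+)\ge\delta+c(\epsilon,a)$ whenever $\epsilon\le\delta\le1-\epsilon$.*

*Proof:* Let $s_j=d(S_j|V_1^j)$. Expanding $d(S_j,U_j|V_1^j)$ in both orders gives, for $j\ge2$,
$$s_j-s_{j-1}=\delta-d(U_j|S_j,V_1^j)\le\delta-d(U_j|S_j,U_1^{j-2},V_1^j)=\delta-d(W^-).$$
By (5) we obtain the Kaimanovich-Vershik inequality (cf. [11])
$$s_k\le\delta+k\,(d(W^+)-\delta).\tag{6}$$
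We now show that $s_k$ is close to 1 for some $k$ depending only on $\epsilon$ and $a$.

Since $\delta\ge\epsilon$, there are arbitrarily large $t$ with $\phi_{U|V}(t)\ge\epsilon/2$. Fix such a $t$. Put $L=\frac12\log k$ and $\mathcal O=(V_j,U_j+2^{-t}G_j)_{j\le k}$. By (G2),
$$\int_{t-L}^t\phi_{S_k|V_1^k}\ \ge\ F_{S_k|\mathcal O}(t)-F_{S_k|\mathcal O}(t-L).\tag{7}$$
Given $\mathcal O$, the $U_j$ are independent, so $\mathbb E\operatorname{Var}(S_k|\mathcal O)\le k4^{-t}$. The Gaussian capacity bound then gives $F_{S_k|\mathcal O}(t-L)\le\frac12$.

Let $f$ be the conditional density of $2^tS_k+G$ given $\mathcal O$. By Jensen's inequality,
$$F_{S_k|\mathcal O}(t)\ge-\log\mathbb E\|f\|_2^2-\tfrac12\log(2\pi e).$$
The number $\mathbb E\|f\|_2^2$ is the density at 0 of $\zeta_1+\dots+\zeta_k+\sqrt2\,G$, where the $\zeta_j$ are i.i.d. posterior errors. By (G3), they have variance at least $\epsilon$ and fourth moment at most 48. By the Berry-Esseen theorem [14], their sum lies in any given unit interval with probability $O_\epsilon(k^{-1/2})$. Hence $\mathbb E\|f\|_2^2=O_\epsilon(k^{-1/2})$, and the right side of (7) is at least $L-C_\epsilon$.

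Let $t\to\infty$ along the admissible values, and apply (1) to $(S_k|V_1^k)$. This gives $(L+a)s_k\ge L-C_\epsilon$. Thus $s_k\ge1-\epsilon/2$ for some $k=k(\epsilon,a)$, and (6) gives $d(W^+)-\delta\ge\epsilon/(2k)$. ∎

The next lemma replaces the Bhattacharyya recursion. Its second part is related to [12, Theorem 2], and the device of placing one derivative on each factor of a convolution appears in [15]. We write $(\pm)^w$ for a run of $w$ equal signs.

**Lemma 2.** *Let $M=2^w$. There is $C=C(M,a)$ such that*
$$d\big(W^{(-)^w}\big)\le C\delta^{M/8},\qquad1-d\big(W^{(+)^w}\big)\le C(1-\delta)^{M/8}.$$

*Proof:* The case $w=0$ is trivial, and (5) covers $\delta\in\{0,1\}$. Assume $w\ge1$ and $0<\delta<1$. Constants $C$ depend only on $M$ and $a$.

*First inequality.* Let $\chi$ be the last row of $H_M$, and let $T=M^{-1}\sum_x\chi_xU_x$. Let $\mathcal V$ consist of all the $V_x$ and the other $M-1$ Hadamard coefficients. We must bound $d(T|\mathcal V)$. Inverting $H_M$ gives $U_x=\chi_xT+c_x$, where $c_x$ is a function of $\mathcal V$.

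Given $\mathcal V$, the observations $Y_x=U_x+2^{-t}G_x$ are $M$ independent noisy looks at $T$. They are equivalent to one look with noise variance $4^{-t}/M$. For each $x$, draw $\hat U_x$ as in (G3), using only $(V_x,Y_x)$. Estimate $T$ by the lower median of the numbers $\chi_x(\hat U_x-c_x)$. If $2^{-t}\zeta_*$ is the error of this estimate, then
$$\phi_{T|\mathcal V}(t+w/2)\le M\,\mathbb E\zeta_*^2.$$
The posterior errors $\zeta_x$ are i.i.d., and $|\zeta_*|$ is one of the $|\zeta_x|$. Hence $\mathbb E\zeta_*^4\le48M$. If $|\zeta_*|>r$, then at least $M/2$ of the $|\zeta_x|$ exceed $r$. With $p=\mathbb P(|\zeta|>r)$, the Cauchy-Schwarz inequality gives
$$\mathbb E\zeta_*^2\le r^2+Cp^{M/4}.\tag{8}$$

Take $r=2^{-L}$ with $L=M\log(1/\delta)$. To bound $p$, let $Y=U+2^{-t}G$ and $Y'=U+2^{-t-L}G'$. Together they are equivalent to one look with signal-to-noise ratio $4^t+4^{t+L}$. Therefore
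$$I(U;Y'|V,Y)\le\int_t^{t+L+1}\phi_{U|V}.$$
Let $P_u$ be the density of $Y'$ given $U=u$, and let $\bar P$ be its density given $(V,Y)$. Divergence dominates squared Hellinger distance. Using also the triangle inequality,
$$\begin{aligned}I(U;Y'|V,Y)&\ge\mathbb E\big\|\sqrt{P_U}-\sqrt{\bar P}\big\|_2^2\ge\tfrac14\mathbb E\big\|\sqrt{P_U}-\sqrt{P_{\hat U}}\big\|_2^2\\&=\tfrac12\mathbb E\big(1-e^{-\zeta^2/(8r^2)}\big)\ge p/20.\end{aligned}$$
By (1), $\limsup_{t\to\infty}p\le20(L+1+a)\delta\le C\sqrt\delta$. Since $r=\delta^M$, (8) gives $\limsup\phi_{T|\mathcal V}\le C\delta^{M/8}$. The first inequality follows from (G2).

*Second inequality.* Put $\gamma=1-\delta$ and $v=4^{-t}$. Let $g_v$ be the conditional density of $Y=U+\sqrt v\,G$ given $V$, and let
$$\theta=\mathbb E[G|Y,V]=-\sqrt v\,g_v'(Y)/g_v(Y).$$
Then
$$\mathbb E\theta^2=1-\phi(t),\qquad\mathbb E|\theta|=\sqrt v\,\mathbb E\|g_v'\|_1,\qquad\mathbb E\theta^4\le3.\tag{9}$$
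The Fisher information $4^t(1-\phi(t))$ is nondecreasing in $t$. Hence $1-\phi(t)\le4\int_t^{t+1}(1-\phi)$. By (1) and (9),
$$\limsup_{v\to0}\sqrt v\,\mathbb E\|g_v'\|_1\le C\sqrt\gamma.$$

Let $f_v$ be the conditional density of $S_M+\sqrt v\,G$ given $V_1^M$, and set
$$A_j=\limsup_{v\to0}v^{j/2}\,\mathbb E\|f_v^{(j)}\|_1 .$$
The density $f_v$ is the convolution of $M$ independent copies of $g_{v/(M+1)}$ and one Gaussian density of variance $v/(M+1)$. Differentiating each factor once gives $A_{M+1}\le C\gamma^{M/2}$.

For $j\ge1$ we have $\|f_v^{(j)}\|_1=O_j(v^{-j/2})$ for all $v>0$. The heat equation therefore gives
$$\|f_v^{(j)}\|_1\le\frac12\int_v^\infty\|f_z^{(j+2)}\|_1\,dz,$$
and so $A_j\le A_{j+2}/j$. Since $M$ is even, $A_1\le C\gamma^{M/2}$.

Finally, apply (9) to $(S_M|V_1^M)$ and use Hölder's inequality $\mathbb E\theta^2\le(\mathbb E|\theta|)^{2/3}(\mathbb E\theta^4)^{1/3}$. This gives $\limsup(1-\phi_{S_M|V_1^M})\le C\gamma^{M/3}\le C\gamma^{M/8}$. ∎

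Runs control all sign sequences, by a version of the partial order on polar indices [16].

**Lemma 3.** *If $b$ has length $\ell$ and contains $w$ minus signs, then*
$$d\big(W^{(-)^w(+)^{\ell-w}}\big)\le d(W^b)\le d\big(W^{(+)^{\ell-w}(-)^w}\big).$$

*Proof:* Identify a label with its set of minus positions.

Every $c\subsetneq b$ precedes $b$. Keep only these $Z_c$, and the $V_x$, in the conditioning. Together with $Z_b$, they form the transform of size $2^w$ of the sums of the $U_x$ over the coordinates outside $b$. The last coefficient of this transform is $Z_b$. This gives the upper bound.

Every $c$ preceding $b$ satisfies $c\not\supseteq b$. Condition on all $Z_c$ with $c\not\supseteq b$, and invert the transform in the coordinates outside $b$. The conditioning becomes all but the last coefficient of each of $2^{\ell-w}$ independent transforms of size $2^w$. Moreover, $Z_b$ is the sum of their last coefficients. This gives the lower bound. ∎

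**Proof of Theorem 2:** Take $W=(X|V)$. Every $W^b$ has exponent $a$. By (5), $I_n$ is a bounded martingale, so it converges. By Lemma 1, $|I_{n+1}-I_n|\ge c(\epsilon,a)$ whenever $I_n\in[\epsilon,1-\epsilon]$. Hence $I_\infty\in\{0,1\}$, and $\mathbb EI_\infty=d(X|V)$. This proves part 1.

For part 2, fix $\ell$, and let $b$ have length $\ell$ and $w$ minus signs. By (5), one step at most doubles the RID. Lemmas 2 and 3 therefore give $d(W^b)\le C(2^\ell\delta)^{2^w/8}$. So there is $\eta(\ell,a)\in(0,1)$ such that, for every pair of exponent $a$,
$$\delta\le\eta\quad\Longrightarrow\quad d(W^b)\le\delta^{2^{w-4}}.$$
On $\{I_\infty=0\}$ we have $I_n\le\eta$ for all large $n$. If $I_n$ reaches 0, it stays there. Otherwise, each later block of $\ell$ steps with $w$ minus signs adds at least $w-4$ to $\log\log(1/I_n)$. By the strong law of large numbers, applied along each residue class modulo $\ell$,
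$$\liminf_{n\to\infty}\frac1n\log\log\frac1{I_n}\ge\frac12-\frac4\ell.$$
Let $\ell\to\infty$. On $\{I_\infty=1\}$ the same argument applies to $1-I_n$, with the other halves of Lemmas 2 and 3.

For part 3, let $B_1^n$ contain $w\ge1$ minus signs, and let $M=2^w$. By Lemma 3 and (5), $I_n\ge d(T|\mathcal V)$, in the notation of Lemma 2. Choose two digit values $u_0\ne u_1$, each of probability at least $p_0>0$. For large $t$, choose $k$ with $\lambda2^{-t}\le|u_0-u_1|\lambda^k\le2^{-t}$.

Reveal all digits of the $M$ samples outside position $k$. Reveal those at position $k$ too, unless they form one of the two patterns $\frac12(u_0+u_1)\pm\frac12(u_0-u_1)\chi$. These patterns are equally likely and differ by a multiple of $\chi$, so the revealed data determine $\mathcal V$. With probability at least $p_0^M$, they leave $T$ uniform on two points at distance $|u_0-u_1|\lambda^k$.

By (G2), $\phi_{T|\mathcal V}(t)\ge c(\lambda)p_0^M$ for all large $t$, with $c(\lambda)>0$. Thus $I_n\ge c(\lambda)p_0^{2^w}$. Since $w/n\to\frac12$ almost surely, part 3 follows. ∎

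### C. Single terminal A2A compression

**Proof of Theorem 5:** The vector $\Phi_NX_1^N$ has the same exponent as $X$. By Theorem 1 and (2),
$$\epsilon Nd(X)\ge d(X_1^N|\Phi_NX_1^N)=Nd(X)-d(\Phi_NX_1^N)\ge Nd(X)-m_N.\qquad∎$$

**Proof of Theorem 6:** The rate follows from Theorem 2, applied with some $\beta'\in(\beta,\frac12)$. Let $R$ be the set of selected rows. By Theorem 1,
$$d(X_1^N|Z_R,V_1^N)\le\sum_{i\notin R}d(Z_i|Z_1^{i-1},V_1^N)\le2^{-N^\beta}.$$
For the last claim, let $\boldsymbol\omega_j$ collect the $j$-th symbols of the $N$ samples. Then $\boldsymbol\omega_{-1}$ is independent of $X_1^N$, and $\boldsymbol\omega_0$ is a function of $X_1^N$. Definition 2 gives
$$H(\boldsymbol\omega_0|Z_R)=\mathcal H(X_1^N|Z_R)\le a2^{-N^\beta}.$$
Subtracting the known digits and using their independence from the later ones, we get $H(\boldsymbol\omega_j|Z_R,\boldsymbol\omega_0^{j-1})=H(\boldsymbol\omega_0|Z_R)$. Thus $H(\boldsymbol\omega_0^{k-1}|Z_R)\le ka2^{-N^\beta}$. The MAP error probability is at most this conditional entropy. ∎

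### D. Multi terminal A2A compression

Let $U=(X_1^N,Y_1^N)$, and let $V$ be the measurements. By data processing, $F_{U|V}(ka_-)\le K(k)\le F_{U|V}(ka_+)$. Hence all limit points of $H([U]_q|V)/\log q$ lie between $\mathcal H(U|V)/a_+$ and $\mathcal H(U|V)/a_-$. The same holds without $V$. The left side of the REP condition is therefore within a factor $a_+/a_-$ of
$$\frac{\mathcal H(U|V)}{N\mathcal H(X,Y)}.\tag{10}$$

**Proof of Theorem 7:** By (10), $\mathcal H(U|V)\le N\epsilon'$. Since $V$ is a function of $U$, Theorem 1 gives
$$\begin{aligned}\mathcal H(U|V)&=\mathcal H(U)-\mathcal H(V)\ge N\mathcal H(X,Y)-a_xm_N^x-a_ym_N^y,\\ \mathcal H(U|V)&\ge\mathcal H(X_1^N|Y_1^N,\Phi_N^xX_1^N)\ge a_x\big(Nd(X|Y)-m_N^x\big).\end{aligned}$$
Divide by $N$ and pass to the limit. The remaining bound is symmetric. ∎

**Proof of Theorem 8:** Every point of (3) dominates a point of the segment joining $(d(X|Y),d(Y))$ to $(d(X),d(Y|X))$. We reach this segment with Arıkan's monotone chain rules [17].

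Fix a power of two $N_0$, and let $Z=H_{N_0}X_1^{N_0}$ and $Z'=H_{N_0}Y_1^{N_0}$. For $0\le i\le N_0$, list their entries as
$$(T_1,\dots,T_{2N_0})=(Z_1,\dots,Z_i,\ Z'_1,\dots,Z'_{N_0},\ Z_{i+1},\dots,Z_{N_0}).$$
Let $N_0\rho_x(i)$ and $N_0\rho_y(i)$ be the sums of $d(T_j|T_1^{j-1})$ over the entries of each terminal. The chain rule gives $a_x\rho_x(i)+a_y\rho_y(i)=\mathcal H(X,Y)$. The values $i=0$ and $i=N_0$ give the ends of the segment. Moreover,
$$a_yN_0\big(\rho_y(i)-\rho_y(i+1)\big)=\mathcal H(Z_{i+1}|Z_1^i)-\mathcal H(Z_{i+1}|Z_1^i,Y_1^{N_0})\in[0,a_x].$$
So each point of the segment is within $O(1/N_0)$ of one of these rate pairs.

Apply Theorem 6 to each pair $(T_j|T_1^{j-1})$, over $N_1$ independent blocks. Each resulting measurement is a row of $H_{N_1}\otimes H_{N_0}=H_{N_0N_1}$, applied at a single terminal. As $N_1\to\infty$, the rates tend to $(\rho_x(i),\rho_y(i))$. The chain rule over $j$ gives
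$$\mathcal H(U|V)\le2N_0a_+2^{-N_1^\beta}.$$
Let $N_0\to\infty$, taking $N_1$ large enough for each $N_0$. The rates converge to the chosen point, and (10) tends to 0. ∎

## Appendix A: Proof of the result for self-similar sources

**Proof of Theorem 3:** Write $X=\sum_{k\ge0}r_{J_0}\cdots r_{J_{k-1}}c_{J_k}$ with i.i.d. indices $J_k$.

*Lattice case.* Let $|r_j|=\lambda^{n_j}$ with positive integers $n_j$. Consider the Markov chain on the states $(\sigma,j,i)$, where $\sigma=\pm1$ and $0\le i<n_j$, started at $(1,J_0,0)$. It increases $i$ by one until $i=n_j-1$. It then moves to $(\sigma\operatorname{sgn}r_j,J,0)$ with a fresh index $J$. Give a state the digit $\sigma c_j$ if $i=0$, and the digit 0 otherwise. Then $X$ is the series with ratio $\lambda$ and these digits.

The chain is irreducible on its reachable states, and its initial states lie in one cyclic class. Group the steps into blocks whose length is the period. The chain of blocks is finite, irreducible and aperiodic. It can therefore be coupled with its stationary version so that the two agree after a time with exponential tails. This gives $X=\tilde X+\Delta$, where $\tilde X\in\mathcal S$ and $\Delta$ is discrete with $H(\Delta)<\infty$.

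Conditioning on $\Delta_1^N$ changes each quantized conditional entropy by at most $NH(\Delta)$. Given $\Delta_1^N$, linear images of $X_1^N$ and $\tilde X_1^N$ differ by known translations, which change these entropies by $O(1)$. Part 1 follows.

*Nonlattice case.* We combine local entropy averages, used for convolutions in [18], with a projection estimate of the kind in [19]. Write $\mathbf X=X_1^N$. The law $\mu$ of $X$ is exact dimensional [8, Theorem 2.8], of dimension $\delta=d(X)$. The upper bound $\min\{m,N\delta\}$ is immediate, so we may assume $m,\delta>0$.

Fix $0<s<\min\{\delta,m/N\}$ and $0<\epsilon<1$. By Egorov's theorem, there is a set $\Gamma$ with
$$\mu(\Gamma)\ge1-\epsilon,\qquad\iint_{\Gamma\times\Gamma}|z-z'|^{-s}\,d\mu(z)\,d\mu(z')<\infty.$$

First let $D$ be a random diagonal matrix, independent of $\mathbf X$, whose diagonal has a density bounded by $C_0$ on $[-1,1]^N$. Choose a set $Q$ of $m$ columns with $\Phi_Q$ invertible. Translating the column labels by $y\in\mathbb F_2^n$ only changes the signs of rows, so every $\Phi_{Q+y}$ is invertible. For a vector $z$ with nonzero entries, integration over the entries of $D$ in $Q+y$ gives
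$$\mathbb P(\|\Phi Dz\|_\infty\le r)\le C\prod_{x\in Q+y}\frac r{|z_x|}.$$
Each $x$ belongs to $Q+y$ for exactly $m$ values of $y$. Take the geometric mean over $y$. Since a probability is at most 1, we may then raise the bound to the power $sN/m<1$. This gives
$$\mathbb P(\|\Phi Dz\|_\infty\le r)\le Cr^{sN}\prod_x|z_x|^{-s}.$$

Let $z$ be the difference of two independent vectors of law $\mu(\cdot|\Gamma)^{\otimes N}$, and integrate. Given $\mathbf X\in\Gamma^N$, the collision probability of $[\Phi D\mathbf X]_q$, averaged over $D$, is $O(q^{-sN})$. By Jensen's inequality and (G1), for all positive integers $L$,
$$F_{\Phi D\mathbf X|D}(L)\ge(1-\epsilon)^NsNL-C.\tag{11}$$
Here $C$ is independent of $L$, and depends on the law of $D$ only through $C_0$.

The source itself supplies such a matrix. For each sample, reveal $J_0,J_1,\dots$ until the product of the ratios first falls below $2^{-t}$ in absolute value. Then $\mathbf X=c+2^{-t}D_t\mathbf X'$. The vector $c$ and the diagonal matrix $D_t$ are functions of the revealed indices, and $\mathbf X'$ is a copy of $\mathbf X$ independent of them.

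The diagonal entries of $D_t$ are i.i.d. Each has absolute value $2^{-O}$, where $O$ is the overshoot over $t$ of a nonlattice renewal process with step $\kappa=-\log|r_J|$. By the renewal theorem [14], $O$ converges in law to the bounded, compactly supported density $\mathbb P(\kappa>z)/\mathbb E\kappa$, $z>0$. Hence every weak limit point of $D_t$ has a density bounded by one constant $C_0$.

For fixed $L$, the function $D\mapsto F_{\Phi D\mathbf X}(L)$ is continuous, by dominated convergence. Also, $F_{\Phi D\mathbf X}(0)$ is bounded on $[-1,1]^N$. Thus (G2) and (11) give
$$\liminf_{t\to\infty}\big(F_{\Phi\mathbf X}(t+L)-F_{\Phi\mathbf X}(t)\big)\ge(1-\epsilon)^NsNL-C',$$
with $C'$ independent of $L$. Summing over $t=L,2L,\dots$ shows that
$$\liminf_{t\to\infty}F_{\Phi\mathbf X}(t)/t\ge(1-\epsilon)^NsN-C'/L.$$
Let $L\to\infty$, then $\epsilon\to0$, and then $s\to\min\{\delta,m/N\}$. This proves the formula for $d(\Phi\mathbf X)$. The last claim follows from
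$$H([\mathbf X]_q|\Phi\mathbf X)\le H([\mathbf X]_q)-H([\Phi\mathbf X]_q)+O(1).\qquad∎$$

## Appendix B: Construction of sources with a prescribed limit

Sources made of long blocks of free digits are the standard examples of small entropy growth under addition [11, Section 2.1]. We erase such blocks at random, with a probability that varies with the scale.

**Proof of Theorem 4:** Let $e_n(\alpha)$ be the erasure process started at $\alpha$, with $e^+=2e-e^2$ and $e^-=e^2$. Use the same signs $B_1,B_2,\dots$ for all $\alpha$. Then $e_n(\alpha)$ is nondecreasing in $\alpha$. For each $\alpha$, it tends to 1 with probability $\alpha$, and to 0 otherwise [5]. Applying this to rational $\alpha$ gives a threshold $\tau$, uniform on $[0,1]$, such that almost surely
$$e_n(\alpha)\to\mathbf 1\{\alpha>\tau\}\quad\text{for all }\alpha\ne\tau.$$

Choose a nonincreasing right-continuous function $\psi:(0,1)\to[0,1]$ such that $\psi(\tau)$ has law $\pi$. Let $\nu$ be the law on $[0,1]$ with $\nu((z,1])=\psi(z)$ for $0<z<1$. Choose numbers $\alpha_k\in[0,1]$ whose empirical laws converge to $\nu$. Define
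$$X=\sum_{k\ge1}\xi_k2^{-t_k},\qquad t_k=\sum_{j\le k}\big(j+\lceil\sqrt j\,\rceil\big),\qquad\xi_k=\Theta_kU_k.$$
Here $\Theta_k$ is Bernoulli$(\alpha_k)$, $U_k$ is uniform on $\{0,\dots,2^k-1\}$, and all these variables are independent. Let $\boldsymbol\xi_k$ collect the $k$-th blocks of $N$ samples.

Let $A$ be an integer matrix. The $k$-th partial sum of the series for $AX_1^N$ lies on the grid of mesh $2^{-t_k}$. The remainder is $O_A(2^{-t_k-\sqrt k})$. So for $k\ge k_0(A)$, rounding recovers this partial sum from $AX_1^N$, and also from any later partial sum. Thus $AX_1^N$ is equivalent to its $k_0$-th partial sum together with the vectors $A\boldsymbol\xi_k$, $k>k_0$. By independence of the blocks,
$$H\big([AX_1^N]_{2^{t_k}}\,\big|\,A'X_1^N\big)=\sum_{j\le k}H(A\boldsymbol\xi_j|A'\boldsymbol\xi_j)+O(1).\tag{12}$$

Condition on the set $C$ of samples with $\Theta_j=1$. This changes entropies by at most $N$. The entropy of $A\boldsymbol\xi_j$ is then $j\operatorname{rank}(A_C)+O(1)$. For the lower bound, fix the variables outside a column basis of $A_C$. For the upper bound, use a row basis, each row of which takes $O(2^j)$ values. It follows that
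$$H(A\boldsymbol\xi_j|A'\boldsymbol\xi_j)=jR(\alpha_j)+O(1),\qquad R(\alpha)=\mathbb E\big\{\operatorname{rank}[A;A']_C-\operatorname{rank}A'_C\big\},$$
where $C$ contains each index independently with probability $\alpha$.

The function $R$ is a polynomial, and $t_k\sim k^2/2$. Summation by parts in (12), with $t_{k+1}/t_k\to1$, gives
$$d(AX_1^N|A'X_1^N)=\int R\,d\nu.\tag{13}$$
When $A$ is a Hadamard row and $A'$ consists of the preceding rows, $R(\alpha)$ is the corresponding value of the erasure process [1, Theorems 1 and 3]. Almost surely $\tau$ is not an atom of $\nu$. Hence, almost surely,
$$I_n=\int e_n(\alpha)\,d\nu(\alpha)\ \longrightarrow\ \nu((\tau,1])=\psi(\tau),$$
which has law $\pi$. If $\pi$ is the point mass at $\delta$, then $\nu$ has mass $\delta$ at 1 and mass $1-\delta$ at 0. In that case (13) is the stated rank formula.

It remains to check exact dimensionality. The ball of radius $2^{-t_k-1}$ about $X$ has mass $\prod_{j\le k}p_j(\xi_j)$, where $p_j$ is the law of $\xi_j$. The variables $-\log p_j(\xi_j)$ are independent, with mean $j\alpha_j+O(1)$ and variance $O(j^2)$. Since $\sum_jj^2/t_j^2<\infty$, Kolmogorov's strong law shows that their partial sums, divided by $t_k$, converge almost surely to $\int\alpha\,d\nu$. Intermediate radii are covered because $t_{k+1}/t_k\to1$. ∎
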